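# Which averages of a primal–dual prediction–correction algorithm converge at the rate O(1/t)?

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal–dual prediction–correction algorithm of He, Desai and Wang computes a step size $\alpha_k$ at each iteration. Its $\mathcal O(1/t)$ ergodic rate is proved for the average of the predictors weighted by these step sizes. We ask whether other weights would do, assuming compact constraint sets and a positive definite proximal matrix. If the extrapolation parameter $\theta$ is nonzero, then, for every relaxation factor in $(0,2)$, the best worst-case gap attainable with weights fixed before the run has exact order $t^{-1/2}$. If $\theta=0$ and the relaxation factor is below an explicit bound, fixed weights attain $\mathcal O(1/t)$. Under the same kind of bound, we classify the weights $w_k\varphi(\alpha_k)$, where the $w_k$ are fixed in advance and $\varphi$ is positive and locally Lipschitz. The best order is $1/t$ if $\varphi(\alpha)/\alpha$ is constant on an explicit interval, and $t^{-1/2}$ otherwise.

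**Keywords** Saddle point problem · Prediction–correction algorithm · Ergodic convergence rate · Adaptive step size · Lower bound

## 1 Introduction

We study the convex–concave problem

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2,\tag{1.1}$$

in which $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$ are nonempty compact convex sets, $A\in\mathbb R^{n\times m}$, $B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\nu>0$. Matrix games and many image restoration models take this form.

For the constant-step method of Chambolle and Pock, the plain average of the first $t$ iterates has gap $\mathcal O(1/t)$ [4,5], and so do averages with polynomially increasing weights [7]. He and Yuan [10] widened the range of the parameters by adding a correction whose step size $\alpha_k$ is computed from the current iterate. Cai, Han and Xu [3] gave a variant with a Euclidean correction. He, Desai and Wang [9] connected these methods and proved an $\mathcal O(1/t)$ bound for the average of the predictors with weights $\alpha_k$.

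Weighting by the step size is the usual device in such results [2,11,13,14], and it is also used in practice [1]. These are the weights that make the proof telescope. We know of no result on whether they are needed. Since $\alpha_k$ stays between two positive constants, one might expect that dropping them costs only a constant factor.

In this paper, we show that it costs half of the exponent, except at one value of the extrapolation parameter $\theta$. Let $a$ bound the scaled norm of $A$, with $(1+\theta)a<2$, and let $\mathcal I$ be the closed interval with endpoints $1$ and $1/(1-\theta a^2)$. We consider weights $w_k\varphi(\alpha_k)$, where $w$ is fixed before the run and $\varphi$ is positive and locally Lipschitz.

- If $\varphi(\alpha)/\alpha$ is not constant on $\mathcal I$, the best worst-case gap has exact order $t^{-1/2}$, for every relaxation factor $\gamma\in(0,2)$. When $\theta\ne0$, this covers plain, tail and polynomial averaging. The hard problems have five variables and depend on $t$.
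- If $\varphi(\alpha)/\alpha$ is constant on $\mathcal I$ and $\gamma$ satisfies the bound (3.6), the order is $1/t$. For $\theta=0$ the interval is a single point, so the step sizes can be ignored when averaging.
- For $\theta\neq0$ and under (3.6), the plain average can be arbitrarily close to $t^{-1/2}$, along a subsequence, on a single problem in Hilbert space.

The lower bounds use rotations of speed about $t^{-1/2}$, as do the last-iterate bounds of Golowich et al. [8]. There, averaging cancels the rotation and restores the rate $1/t$. Here, one rotation modulates $\alpha_k$, and a second rotation in resonance with it acquires a nonzero mean. To handle all fixed weights at once, we use the classical formula for the invariant measure of a time-changed flow [6].

Section 2 fixes the notation and the averaging rules. Section 3 recalls the algorithm and specifies the class of problems. Section 4 proves the upper and lower bounds, and Section 5 lists what remains open.

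## 2 Preliminaries

For a symmetric matrix $H\succ0$, write $\|u\|_H^2=\langle u,Hu\rangle$. Put

$$u:=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u):=\begin{pmatrix}-A^\top y\\Ax+\nu B^\top(By-b)\end{pmatrix},\qquad\Omega:=\mathcal X\times\mathcal Y .$$

The map $F$ is monotone. The saddle points of (1.1) are the points $u^*\in\Omega$ with $\langle u-u^*,F(u^*)\rangle\ge0$ for all $u\in\Omega$, and one exists by compactness. As in [9], we measure the error of $\bar u\in\Omega$ by the gap

$$\mathcal G(\bar u):=\max_{u\in\Omega}\langle\bar u-u,F(u)\rangle .$$

Throughout, $t\ge1$ is an integer and $\varphi:(0,\infty)\to(0,\infty)$ is locally Lipschitz. A *weight vector* is a nonzero $w=(w_0,\dots,w_t)\ge0$. Given predictors $\tilde u^k$ and step sizes $\alpha_k$, we form

$$\bar u_t:=\frac{\sum_{k=0}^tw_k\varphi(\alpha_k)\tilde u^k}{\sum_{k=0}^tw_k\varphi(\alpha_k)} .\tag{2.1}$$

The average in [9, Theorem 4.3] has $w_k=1$ and $\varphi(\alpha)=\alpha$. The plain average has $w_k=1$ and $\varphi\equiv1$. Averages with weights fixed in advance are those with $\varphi\equiv1$.

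## 3 Algorithm

Fix $\tau,\sigma>0$, $\theta\in[-1,1]$, $\gamma\in(0,2)$ and $\rho\in\mathbb R$. Assume that $H_y:=\sigma^{-1}I+2\rho B^\top B\succ0$, and set

$$M:=\begin{pmatrix}\tau^{-1}I&A^\top\\\theta A&H_y\end{pmatrix},\qquad H:=\begin{pmatrix}\tau^{-1}I&0\\0&H_y\end{pmatrix}.$$

---

**Algorithm 1** The method of [9]. For $k=0,1,\dots$:

1. *Prediction.* Compute $\tilde u^k=(\tilde x^k,\tilde y^k)$ from
$$\begin{aligned}\tilde x^k&=\arg\max_{x\in\mathcal X}\Big\{\Phi(x,y^k)-\tfrac1{2\tau}\|x-x^k\|^2\Big\},\\ \tilde y^k&=\arg\min_{y\in\mathcal Y}\Big\{\Phi\big(\tilde x^k+\theta(\tilde x^k-x^k),y\big)+\tfrac12\|y-y^k\|_{H_y}^2\Big\}.\end{aligned}\tag{3.1}$$
2. *Correction.* With $d^k:=u^k-\tilde u^k$ and $g^k:=Md^k$, set
$$u^{k+1}=u^k-\gamma\alpha_kH^{-1}g^k,\qquad\alpha_k:=\frac{\langle d^k,g^k\rangle}{\|H^{-1}g^k\|_H^2}.\tag{3.2}$$
If $d^k=0$, then $u^k$ is a solution, and we put $\alpha_k:=1$.

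---

Fix $a>0$ with $(1+\theta)a<2$. This implies $\theta a^2<1$. Let $\mathcal P$ be the class of all problems (1.1), in any finite dimensions, together with starting points $u^0$ such that

$$\sqrt\tau\,\|H_y^{-1/2}A\|\le a,\qquad\max_{u\in\Omega}\|u-u^0\|_H\le1 .\tag{3.3}$$

The starting point need not lie in $\Omega$, just as the corrected iterates need not. If the radius $1$ is replaced by $D$, all bounds below are multiplied by $D^2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\theta,\gamma,a$ and $\varphi$.

*Remark 3.1* A number $a$ as in (3.3) exists exactly when $M+M^\top\succ0$. For $\rho\ge0$, this follows from the condition $\tau\sigma(1+\theta)^2\|A\|^2<4$ of [9]. For $\rho<0$ it does not follow, and has to be assumed.

The substitution $u\mapsto H^{1/2}u$ turns Algorithm 1 into the same algorithm with $\tau=\sigma=1$ and $\rho=0$, applied to another problem of the form (1.1). It preserves $\alpha_k$ and $\mathcal G$. Conversely, a problem with $B=0$ can be transformed back to any prescribed $\tau,\sigma,\rho$. We therefore assume that $H=I$ and $\|A\|\le a$. The optimality conditions of (3.1) then read

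$$\begin{aligned}\langle x-\tilde x^k,\,-A^\top\tilde y^k-g_x^k\rangle&\ge0&&\forall x\in\mathcal X,\\ \langle y-\tilde y^k,\,A\tilde x^k+\nu B^\top(B\tilde y^k-b)-g_y^k\rangle&\ge0&&\forall y\in\mathcal Y.\end{aligned}\tag{3.4}$$

Two intervals govern the step size. Let $[\alpha_-,\alpha_+]$ be the range of the positive function

$$p(s):=\frac{1-\frac{1+\theta}2s}{1-\theta s^2},\qquad|s|\le a,\tag{3.5}$$

and let $\mathcal I$ be the range of $1/(1-\theta s^2)$ for $|s|\le a$. Then $1\in\mathcal I\subset[\alpha_-,\alpha_+]$. Some of our results require

$$\gamma\alpha_+<2\alpha_- .\tag{3.6}$$

*Remark 3.2* For $\theta=0$ we have $[\alpha_-,\alpha_+]=[1-a/2,\,1+a/2]$ and $\mathcal I=\{1\}$, and (3.6) reads $\gamma(2+a)<2(2-a)$. For $\theta=1$ it reads $\gamma(1+a)<2(1-a)$, and for $\theta=-1$ it reads $\gamma(1+a^2)<2$. Latafat and Patrinos [12, Theorem 3.2] use a condition of this type to make the residual monotone.

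## 4 Convergence results

We begin with the upper bounds. The first lemma is essentially contained in [9,10].

**Lemma 4.1** *For every run in $\mathcal P$ we have $\alpha_k\in[\alpha_-,\alpha_+]$. For $u\in\Omega$, the quantity $\ell_k(u):=\langle\tilde u^k-u,g^k\rangle$ satisfies*

$$\langle\tilde u^k-u,F(u)\rangle\le\ell_k(u),\qquad|\ell_k(u)|\le2\|g^k\|,\tag{4.1}$$

$$2\gamma\alpha_k\ell_k(u)=\|u^k-u\|^2-\|u^{k+1}-u\|^2-\gamma(2-\gamma)\alpha_k^2\|g^k\|^2 .\tag{4.2}$$

*Moreover, $\|u^k-u^*\|$ is nonincreasing for each solution $u^*$, $\|u^k-u\|\le3$, and $\sum_k\|g^k\|^2\le C$.*

*Proof* Let $K:=\begin{pmatrix}0&A^\top\\A&0\end{pmatrix}$ and $E:=M-I$. Then $E^2=\theta K^2$, the matrix $K^2$ commutes with $E$ and $E^\top$, and $E+E^\top=(1+\theta)K$. Hence $M^{-1}=(I-\theta K^2)^{-1}(I-E)$. This matrix has norm at most $C$, and its symmetric part is $p(K)$. Consequently,

$$\alpha_k\|g^k\|^2=\langle g^k,p(K)g^k\rangle,\tag{4.3}$$

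which gives the bounds on $\alpha_k$.

Inequality (4.1) follows from (3.4), the monotonicity of $F$ and $\operatorname{diam}\Omega\le2$. To obtain (4.2), expand $\|u^{k+1}-u\|^2$ and use $\langle u^k-u,g^k\rangle=\ell_k(u)+\alpha_k\|g^k\|^2$. Finally, $\ell_k(u^*)\ge0$ by (4.1), so (4.2) with $u=u^*$ gives the remaining claims. □

The next lemma shows that $\alpha_k$ can be far from $\mathcal I$ only when $g^k$ changes quickly. Its proof uses the two inequalities in (3.4) separately, whereas the usual analysis uses only their sum.

**Lemma 4.2** *Let $\delta^k:=g^{k+1}-g^k$. For every $\gamma\in(0,2)$,*

$$\operatorname{dist}(\alpha_k,\mathcal I)\,\|g^k\|\le C\|\delta^k\| .\tag{4.4}$$

*If (3.6) holds, then also*

$$\|g^{k+1}\|^2\le\|g^k\|^2-c\|\delta^k\|^2,\qquad\sum_{k\ge0}(k+1)\|\delta^k\|^2\le C .\tag{4.5}$$

*Proof* We omit the index $k$. Since $\tilde u=u-M^{-1}g$, we have

$$(\xi,\eta):=\tilde u^{k+1}-\tilde u^k=-\gamma\alpha g-M^{-1}\delta .\tag{4.6}$$

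Apply each line of (3.4) at iterations $k$ and $k+1$, testing with the other predictor, and add. After dropping the term $\nu\|B\eta\|^2$, we obtain

$$-\langle\xi,\delta_x\rangle\le\langle\eta,A\xi\rangle\le\langle\eta,\delta_y\rangle .\tag{4.7}$$

In particular, $\langle(\xi,\eta),\delta\rangle\ge0$. By (4.6), this gives

$$\gamma\alpha\langle g,\delta\rangle\le-\alpha_-\|\delta\|^2.\tag{4.8}$$

Thus $\|\delta\|\le C\|g\|$, and hence $\|(\xi,\eta)\|\le C\|g\|$. Now (4.7) yields $|\langle\eta,A\xi\rangle|\le C\|g\|\|\delta\|$. Substituting (4.6) and using $\alpha\ge\alpha_-$, we get

$$|\langle g,Kg\rangle|=2|\langle g_y,Ag_x\rangle|\le C\|g\|\|\delta\| .$$

For $|s|\le a$, the number $p(s)$ is the product of $1-\frac{1+\theta}2s>0$ and an element of $\mathcal I$. If $g\ne0$, then (4.3) and the spectral theorem give

$$\alpha\in\Big(1-\frac{1+\theta}2\,\frac{\langle g,Kg\rangle}{\|g\|^2}\Big)\,\mathcal I .$$

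This proves (4.4), the case $g=0$ being trivial.

From (4.8) we also have

$$\|g+\delta\|^2\le\|g\|^2-\Big(\frac{2\alpha_-}{\gamma\alpha_+}-1\Big)\|\delta\|^2 .$$

Under (3.6) this is the first inequality in (4.5), which is the monotonicity estimate of [12]. Multiplying it by $k+1$ and summing gives $c\sum(k+1)\|\delta^k\|^2\le\sum\|g^k\|^2\le C$. □

**Theorem 4.1** *Consider any run in $\mathcal P$ and the average (2.1).*

*(i) For every $\gamma\in(0,2)$, we have $\mathcal G(\bar u_t)\le C\big(\sum w_k^2\big)^{1/2}/\sum w_k$. This is $\mathcal O(t^{-1/2})$ for $w_k=1$.*

*(ii) Suppose that (3.6) holds, that $\varphi(\alpha)/\alpha$ is constant on $\mathcal I$, and that $w$ is nondecreasing. Then*

$$\mathcal G(\bar u_t)\le C\,\frac{w_t+\big(\sum_{k=0}^tw_k^2/(k+1)\big)^{1/2}}{\sum_{k=0}^tw_k}.$$

*This is $\mathcal O(1/t)$ for $w_k=k+1$, and $\mathcal O(\sqrt{\log(t+1)}/t)$ for $w_k=1$.*

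*Proof* By (4.1), it suffices to bound $\sum w_k\varphi(\alpha_k)\ell_k(u)$ from above, uniformly in $u\in\Omega$. This sum is at most $C\sum w_k\|g^k\|$. The Cauchy–Schwarz inequality and Lemma 4.1 give (i).

For (ii), let $\varphi(\alpha)=\lambda\alpha$ on $\mathcal I$. Since $\varphi$ is Lipschitz on $[\alpha_-,\alpha_+]$, we have $|\varphi(\alpha_k)-\lambda\alpha_k|\le C\operatorname{dist}(\alpha_k,\mathcal I)$. Hence (4.1), (4.2) and (4.4) give

$$\varphi(\alpha_k)\ell_k(u)\le\frac\lambda{2\gamma}\big(\|u^k-u\|^2-\|u^{k+1}-u\|^2\big)+C\|\delta^k\| .$$

Multiply by $w_k$ and sum. As $w$ is nondecreasing, summation by parts bounds the first part by $9\lambda w_t/(2\gamma)$. By (4.5), the second part is at most $C\big(\sum w_k^2/(k+1)\big)^{1/2}$. □

We turn to the lower bounds. In the next two lemmas we take $B=0$ and use the correction (3.2) with $H$ replaced by $I$, but allow arbitrary $\tau,\sigma$ in (3.1) and in $M$. The case $\tau=\sigma=1$ is Algorithm 1. The general case is the method of [3] for $B=0$; see [9, Remark 3.1].

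Fix an integer $N\ge1$ and a number $s\ge0$ with $(1+\theta)s\sqrt{\tau\sigma}<2$. For small $\omega>0$, consider the problem

$$A=\begin{pmatrix}\omega&0&s\\0&N\omega&0\end{pmatrix},\quad\mathcal X=\{x\in\mathbb R^3:x_3=0,\ \|x\|\le\tfrac12\},\quad\mathcal Y=\{y\in\mathbb R^2:\|y\|\le\tfrac12\}.\tag{4.9}$$

The origin is a solution. We identify $z:=(x_1,y_1,x_2,y_2)$ with $(\zeta_1,\zeta_2)\in\mathbb C^2$, where $\zeta_j=x_j+\mathrm iy_j$, and put $Jz:=(\mathrm i\zeta_1,\mathrm iN\zeta_2)$. For $\bar u\in\Omega$,

$$\mathcal G(\bar u)=\max_{u\in\Omega}\big(\langle\bar y,Ax\rangle-\langle y,A\bar x\rangle\big)\ge\frac\omega2|\bar\zeta_2| .\tag{4.10}$$

Finally, set $\sigma_s:=\sigma/(1-\theta\tau\sigma s^2)$. Constants in these two lemmas may also depend on $N,s,\tau,\sigma$.

**Lemma 4.3** *For small $\omega$ there is a hyperplane $V_\omega=\{x_3=\omega L_\omega z\}$ with the following property. A run that starts in $V_\omega$ with $\|u^0\|\le1/4$ stays in $V_\omega$ and in this ball. It satisfies $\|d^k\|\le C\omega\|z^k\|$ and, if $z^k\neq0$,*

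$$\alpha_k=h_\omega(z^k),\qquad z^{k+1}=T(z^k),\qquad T(z):=z-\gamma h_\omega(z)(\omega J+\omega^2R_\omega)z .\tag{4.11}$$

*Here $L_\omega$ and $R_\omega$ are linear, and $h_\omega$ is a ratio of positive definite quadratic forms. All three depend smoothly on $\omega$ near $0$, and*

$$h(z):=h_0(z)=\frac{\sigma_sx_1^2+\tau y_1^2+N^2(\sigma x_2^2+\tau y_2^2)}{x_1^2+y_1^2+N^2(x_2^2+y_2^2)} .\tag{4.12}$$

*Proof* Drop the two norm constraints for the moment. Then $d$ and $g=:G_\omega u$ are linear in $u$ and polynomial in $\omega$:

$$\begin{aligned}d_x&=(-\tau\omega y_1,\,-\tau N\omega y_2,\,x_3),& d_y&=\sigma A\big(x-(1+\theta)d_x\big),\\ g_x&=d_x/\tau+A^\top d_y,& g_y&=A(x-d_x).\end{aligned}$$

The matrix $G_0$ multiplies $x_3$ by $1/\tau-\theta\sigma s^2>0$ and annihilates the other coordinates. This eigenvalue is simple, so it persists for small $\omega$, with a left eigenvector that depends smoothly on $\omega$. The kernel of this left eigenvector has the stated form $V_\omega$. It is invariant under $G_\omega$, and hence under $I-\gamma\alpha G_\omega$ for every $\alpha$.

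Below, $\mathcal O(\omega^j)$ denotes $\omega^j$ times a linear function of $z$ that is smooth in $\omega$. On $V_\omega$, the formulas above give $d=\mathcal O(\omega)$ and

$$d_{y,1}=\sigma(\omega x_1-\theta sx_3)+\mathcal O(\omega^2),\qquad d_{y,2}=\sigma N\omega x_2+\mathcal O(\omega^2).$$

They also show that the $z$-part of $g$ is $\omega Jz+\mathcal O(\omega^2)$. Since $g\in V_\omega$, it follows that

$$g_{x,3}=x_3/\tau+s\,d_{y,1}=\mathcal O(\omega^2).$$

Eliminating $x_3$ gives $d_{y,1}=\sigma_s\omega x_1+\mathcal O(\omega^2)$. Therefore $\langle d,g\rangle/\omega^2$ and $\|g\|^2/\omega^2$ are smooth in $\omega$, and at $\omega=0$ they equal the numerator and denominator of (4.12).

It remains to restore the norm constraints. If $u^k\in V_\omega$ and $\|u^k\|\le1/4$, the predictor just computed has norm below $1/2$, so it is the true predictor. Inequality (4.1) and identity (4.2), whose derivations apply equally to this correction, give $\|u^{k+1}\|\le\|u^k\|$ when used with $u=0$. Induction completes the proof. □

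To first order, (4.11) follows the $2\pi$-periodic rotation $e^{-\psi J}$ at a speed proportional to $h$. The run therefore spends more iterations where $h$ is small. The next lemma shows that this produces a lasting bias.

**Lemma 4.4** *Suppose that $\beta(\alpha):=\varphi(\alpha)/\alpha$ is not constant between $\tau$ and $\sigma_s$.*

*(i) There are $N\ge1$ and $z_*$ with $0<\|z_*\|<1/5$ such that $\mu(z_*)\ne0$, where*

$$\mu(z):=\frac1{2\pi}\int_0^{2\pi}\beta\big(h(e^{\psi J}z)\big)\,e^{\mathrm iN\psi}\zeta_2\,d\psi .$$

*(ii) For this $N$, there are a probability density $f$ supported in $\{0<\|z\|<1/5\}$ and a number $\mu_*\ne0$, both independent of $\omega$, with the following property. If $\omega$ is small, $u^0\in V_\omega$ and $z^0$ has density $f$, then*

$$\big|\mathbb E\big[\varphi(\alpha_k)\tilde\zeta_2^k\big]-\mu_*\big|\le C(\omega+k\omega^2)\qquad\text{for all }k\ge0 .$$

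*Proof* (i) The function $\psi\mapsto\beta(\sigma_s\cos^2\psi+\tau\sin^2\psi)$ is real, continuous and nonconstant. Its integral against $e^{\mathrm iN\psi}$ is therefore nonzero for some $N\ge1$. Let $z_*=(1/8,r)\in\mathbb C^2$ with $r>0$. As $r\to0$, the function $h(e^{\psi J}z_*)$ converges uniformly to $\sigma_s\cos^2\psi+\tau\sin^2\psi$. Thus $\mu(z_*)\ne0$ for small $r$.

(ii) The function $\mu$ is continuous away from $0$ and invariant under $e^{\psi J}$. Average a smooth bump near $z_*$ over this rotation. We obtain a smooth invariant function $\chi\ge0$, compactly supported in $\{0<\|z\|<1/5\}$, such that $|\mu-\mu(z_*)|\le|\mu(z_*)|/2$ on its support. Scale $\chi$ so that $f:=\chi/h$ is a probability density. Since the rotation preserves $\chi$ and Lebesgue measure,

$$\mu_*:=\int\varphi(h)\,\zeta_2\,f\,dz=\int\beta(h)\,\zeta_2\,\chi\,dz=\int\mu\chi\,dz\ne0 .$$

We next show that $T$ nearly preserves $f$. Put $T(0):=0$. The map $T-I$ is positively homogeneous of degree one and has Lipschitz constant at most $C\omega$. Hence $T$ is a diffeomorphism of $\mathbb R^4\setminus\{0\}$ for small $\omega$, and $f$ and $f\circ T$ are supported in a fixed compact annulus. On this annulus,

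$$T(z)=z+\omega v(z)+\mathcal O(\omega^2)\quad\text{in }C^1,\qquad v(z):=-\gamma h(z)Jz .$$

As $\chi$ is invariant and $\operatorname{tr}J=0$, we have $\operatorname{div}(fv)=-\gamma\operatorname{div}(\chi Jz)=0$. Consequently,

$$f(Tz)\det DT(z)=f(z)+\omega\operatorname{div}(fv)(z)+\mathcal O(\omega^2)=f(z)+\mathcal O(\omega^2).$$

By a change of variables, every bounded Borel function $\Psi$ satisfies

$$\Big|\int(\Psi\circ T)f\,dz-\int\Psi f\,dz\Big|\le C\omega^2\sup|\Psi| .$$

Apply this to $\Psi,\Psi\circ T,\dots,\Psi\circ T^{k-1}$ and add. The result is

$$|\mathbb E\Psi(z^k)-\mathbb E\Psi(z^0)|\le Ck\omega^2\sup|\Psi| .$$

Now let $\Psi(z):=\varphi(h_\omega(z))\tilde\zeta_2$ for $0<\|z\|\le1/4$, and $\Psi:=0$ elsewhere. Here $\tilde\zeta_2$ is the corresponding coordinate of the predictor, viewed as a linear function of $z$. By Lemma 4.3, we have $\sup|\Psi|\le C$, $\Psi(z^k)=\varphi(\alpha_k)\tilde\zeta_2^k$ and $\mathbb E\Psi(z^0)=\mu_*+\mathcal O(\omega)$. The assertion follows. □

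**Theorem 4.2** *Let $\gamma\in(0,2)$, and suppose that $\varphi(\alpha)/\alpha$ is not constant on $\mathcal I$. For every $t\ge1$ there are a problem with $m=3$, $n=2$, $B=0$ and a random starting point, together belonging to $\mathcal P$, such that Algorithm 1 satisfies*

$$\mathbb E\,\mathcal G(\bar u_t)\ge c\,t^{-1/2}\qquad\text{for every weight vector }w .$$

*Proof* Take $\tau=\sigma=1$. By continuity, there is $s<a$ such that $\varphi(\alpha)/\alpha$ is not constant between $1$ and $\sigma_s=1/(1-\theta s^2)$. Use problem (4.9), with $N$ and the starting point from Lemma 4.4. Put $\omega=\varepsilon/\sqrt t$, where $\varepsilon>0$ is a small constant. Then $\|A\|\le a$ and $\max_{u\in\Omega}\|u-u^0\|\le2^{-1/2}+1/4<1$, so (3.3) holds.

For $k\le t$, the error in Lemma 4.4(ii) is at most $C(\varepsilon+\varepsilon^2)\le|\mu_*|/2$. Normalize $w$ so that $\sum w_k=1$. The denominator of (2.1) is then at most $C$, and

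$$\mathbb E|\bar\zeta_2|\ge c\,\Big|\sum_{k=0}^tw_k\,\mathbb E\big[\varphi(\alpha_k)\tilde\zeta_2^k\big]\Big|\ge\frac{c|\mu_*|}2 .$$

Inequality (4.10) completes the proof. □

*Remark 4.1* The problem in Theorem 4.2 does not depend on $w$. The weights may thus be tuned to $t$, to $A$ and to the constraint sets, as long as they do not depend on the starting point. The starting points used lie within $\mathcal O(t^{-1/2})$ of $\Omega$.

*Remark 4.2* The same proof applies to the Euclidean correction of [3] with $\varphi\equiv1$, whenever $\theta\ne0$ or $\tau\ne\sigma$. Take $s=0$ if $\tau\ne\sigma$, and $s=a/(2\sqrt{\tau\sigma})$ otherwise. In both cases $\sigma_s\ne\tau$, so Lemma 4.4 applies. The problems satisfy $\sqrt{\tau\sigma}\|A\|\le a$ and have Euclidean radius at most $1$ about $u^0$, and $c$ now depends also on $\tau$ and $\sigma$. For that method, $\theta=0$ can be an exception only if $\tau=\sigma$.

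We can now state the classification. Define the best worst-case gap by

$$\mathcal E_t(\varphi):=\inf_w\ \sup_{\mathcal P}\ \mathcal G(\bar u_t).$$

**Theorem 4.3** *(i) If $\varphi(\alpha)/\alpha$ is not constant on $\mathcal I$, then $ct^{-1/2}\le\mathcal E_t(\varphi)\le Ct^{-1/2}$ for every $\gamma\in(0,2)$.*

*(ii) If $\varphi(\alpha)/\alpha$ is constant on $\mathcal I$ and (3.6) holds, then $c/t\le\mathcal E_t(\varphi)\le C/t$.*

*In particular, under (3.6), weights fixed in advance can attain the rate $\mathcal O(1/t)$ on $\mathcal P$ if and only if $\theta=0$.*

*Proof* In view of Theorems 4.1 and 4.2, only the lower bound in (ii) remains. Take $m=n=1$, $A=\omega$, $B=0$, $\mathcal X=\mathcal Y=[-1/2,1/2]$ and $u^0=(1/4,0)$. Then $\|u^k\|\le1/4$ and $\|d^k\|+\|g^k\|\le C\omega$. For $\omega=\varepsilon/t$ with a small constant $\varepsilon$, we get $\tilde x^k\ge1/8$ for all $k\le t$. Hence $\mathcal G(\bar u_t)\ge\omega/16$ for every average.

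The last claim holds because $1/\alpha$ is constant on $\mathcal I$ exactly when $\theta=0$. □

On one fixed problem, the plain average has gap $o(t^{-1/2})$, by (4.1) and $\sum\|g^k\|^2<\infty$. Algorithm 1 and Lemmas 4.1 and 4.2 carry over unchanged to bounded closed convex sets in Hilbert spaces. In that setting, this estimate cannot be improved.

**Theorem 4.4** *Let $\theta\ne0$, assume (3.6), and let $e_t>0$ tend to zero. There is a problem (1.1) in $\ell^2\times\ell^2$, with $B=0$, bounded closed convex sets and a starting point satisfying (3.3), whose plain averages satisfy*

$$\limsup_{t\to\infty}\frac{\sqrt t\,\mathcal G(\bar u_t)}{e_t}=\infty .$$

*Proof* Take $\tau=\sigma=1$, $s=a/2$ and $\varphi\equiv1$, and let $N$ and $z_*$ be as in Lemma 4.4(i). We choose a small constant $\varepsilon$ first, and then numbers $\varepsilon^2\ge\omega_1>\omega_2>\cdots$. The constants below do not depend on these choices.

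Let $A$ be the direct sum of the matrices (4.9) with $\omega=\omega_j$. Let $\mathcal Y$ be the ball of radius $1/2$. Let $\mathcal X$ be the set of points of norm at most $1/2$ whose third coordinate vanishes in every block. Start block $j$ at the point of $V_{\omega_j}$ with $z=2^{-j}z_*$.

As in Lemma 4.3, the norm constraints are never active. Block $j$ is multiplied by $I-\gamma\alpha_kG_{\omega_j}$ at iteration $k$. The common step $\alpha_k$ is the mean of the numbers $h_{\omega_j}(z_j^k)$ with weights $\|g_j^k\|^2$.

The proof of the first inequality in (4.5) applies to each block, because it needs only (3.4) for that block and $\alpha_k\le\alpha_+$. Also, $\|\delta_j^k\|=\gamma\alpha_k\|G_{\omega_j}g_j^k\|\ge c\omega_j\|g_j^k\|$. Therefore

$$\|g_j^k\|\le C2^{-j}\omega_j\exp(-c\omega_j^2k).\tag{4.13}$$

Fix $j$, and write

$$\omega=\omega_j,\qquad t_j=\lfloor\varepsilon/\omega^2\rfloor,\qquad z^k=2^jz_j^k,\qquad\psi_k=\gamma\omega\sum_{i<k}\alpha_i .$$

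One iteration multiplies $z^k$ by $e^{-\gamma\alpha_k\omega J}+\mathcal O(\omega^2)$. Hence

$$z^k=e^{-\psi_kJ}z_*+\mathcal O(\varepsilon)\qquad(k\le t_j).$$

In particular, $\|g_j^k\|\ge c2^{-j}\omega_j$ for these $k$. If the $\omega_j$ decrease fast enough, then (4.13) gives, for every $j$,

$$\sum_{i\ne j}\|g_i^k\|^2\le\varepsilon\|g_j^k\|^2\qquad(1/\omega_j\le k\le t_j).$$

Indeed, the earlier blocks contribute at most $C\exp(-c\omega_{j-1}^2/\omega_j)$, and the later blocks at most $C\omega_{j+1}^2$. We may also arrange that $e_{t_j}\le4^{-j}$.

For $k$ in this range we obtain $\alpha_k=h(e^{-\psi_kJ}z_*)+\mathcal O(\varepsilon)$. Since $\psi_{k+1}-\psi_k=\gamma\omega\alpha_k$, the rescaled predictor satisfies

$$\tilde\zeta_2^k=\frac1{\gamma\omega}\int_{\psi_k}^{\psi_{k+1}}\Big(\frac{\zeta_2}h\Big)(e^{-\psi J}z_*)\,d\psi+\mathcal O(\varepsilon).$$

For $k<1/\omega$, the same formula holds with error $\mathcal O(1)$. The integrand is $2\pi$-periodic with mean $\mu(z_*)$, so

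$$\sum_{k=0}^{t_j}\tilde\zeta_2^k=\mu(z_*)\sum_{k=0}^{t_j}\alpha_k+\mathcal O(1/\omega+\varepsilon t_j).$$

Here $1/\omega\le2\varepsilon t_j$, because $\omega\le\varepsilon^2$. For small $\varepsilon$, the sum therefore has modulus at least $c(t_j+1)$. Applying (4.10) to block $j$ gives

$$\mathcal G(\bar u_{t_j})\ge c2^{-j}\omega_j\ge c2^{-j}\sqrt{\varepsilon/(2t_j)} .$$

Since $e_{t_j}\le4^{-j}$, the theorem follows. □

## 5 Conclusion

For $\theta\ne0$, the step-size weights in the ergodic theorem of [9] cannot be replaced by any weights fixed in advance: the worst-case rate then falls from $1/t$ to $t^{-1/2}$. Under (3.6), weights $w_k\varphi(\alpha_k)$ can retain the rate $1/t$ exactly when $\varphi(\alpha)$ is proportional to $\alpha$ on $\mathcal I$. This interval shrinks to a point when $\theta=0$.

Three questions remain open. We do not know how far (3.6) can be relaxed in Theorem 4.3(ii). We do not know whether the factor $\sqrt{\log t}$ is needed for the plain average when $\theta=0$. Finally, Theorem 4.4 uses infinitely many variables, and the slowest possible decay on one finite-dimensional problem is undetermined.

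## References

1. Applegate, D., Díaz, M., Hinder, O., Lu, H., Lubin, M., O'Donoghue, B., Schudy, W.: Practical large-scale linear programming using primal-dual hybrid gradient. Adv. Neural Inf. Process. Syst. **34** (2021)
2. Cai, X., Gu, G., He, B.: On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput. Optim. Appl. **57**, 339–363 (2014)
3. Cai, X., Han, D., Xu, L.: An improved first-order primal-dual algorithm with a new correction step. J. Glob. Optim. **57**, 1419–1428 (2013)
4. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
5. Chambolle, A., Pock, T.: On the ergodic convergence rates of a first-order primal-dual algorithm. Math. Program. **159**, 253–287 (2016)
6. Cornfeld, I.P., Fomin, S.V., Sinai, Ya.G.: Ergodic Theory. Springer, New York (1982)
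7. Gao, Y., Kroer, C., Goldfarb, D.: Increasing iterate averaging for solving saddle-point problems. Proc. AAAI Conf. Artif. Intell. **35** (2021)
8. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Conference on Learning Theory (2020)
9. He, H., Desai, J., Wang, K.: A primal–dual prediction–correction algorithm for saddle point optimization. J. Glob. Optim. **66**, 573–583 (2016)
10. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
11. Johnstone, P.R., Eckstein, J.: Convergence rates for projective splitting. SIAM J. Optim. **29**, 1931–1957 (2019)
12. Latafat, P., Patrinos, P.: Asymmetric forward–backward–adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl. **68**, 57–93 (2017). Theorem numbering as in arXiv:1602.08729
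13. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. **15**, 229–251 (2004)
14. PAPC-LP: A predictor–corrector method for large-scale linear programming. arXiv:2612.38892 (2026)
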